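# A Short Proof of an Error Bound for Regularized Tensor Regression With Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares is a standard way to estimate a sparse or low-rank coefficient in tensor regression. In this paper, we give a short proof of the general error bound in Theorem 5 of *High-Dimensional Tensor Regression With Oracle Properties*. We assume Gaussian noise, well-conditioned and possibly dependent Gaussian covariates, and a tuning parameter above that theorem's Gaussian-width threshold. The penalty is either a decomposable norm that dominates the Frobenius norm or one of five non-convex penalties.

The printed statement needs two repairs. Its norm conditions must refer to the norm underlying the penalty, and the concavity of the penalty must be limited. We prove the bound when the strong convexity of the loss exceeds this concavity. For norm penalties we also obtain an absolute constant without assuming curvature, provided that the sample size is large relative to the model complexity and is at least the predictor or the response dimension. The simplification is that one random variable controls both the noise and the curvature.

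## 1 INTRODUCTION

Regression with array-valued predictors or responses arises in areas such as neuroimaging (Zhou et al., 2013; Lock, 2018). The coefficient is then a tensor, often with more entries than there are samples, and it is estimated under a penalty that promotes sparsity or low rank. Common choices are decomposable norms (Negahban et al., 2012) and non-convex modifications of them, such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010).

Negahban et al. (2012) reduced error bounds for decomposable norms to two estimates: an upper bound on the noise in the dual norm, and a lower bound on the curvature of the loss. Loh and Wainwright (2015) and Gui et al. (2016) showed how this curvature absorbs the concavity of a penalty. The two estimates were studied by Negahban and Wainwright (2011) for the nuclear norm, and by Banerjee et al. (2014) for general norms with a scalar response. The closest work is that of Raskutti et al. (2019), who treated general norms, tensor responses and dependent Gaussian covariates.

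The manuscript Anonymous (2025), hereafter the *source*, states a bound of the same form as its Theorem 5 and follows the proof of Raskutti et al. (A paper with the same title appeared as Wang et al. (2025). Our comments concern only the manuscript.) That proof has two separate probabilistic parts. The noise is handled by concentration, two Gaussian comparisons and a union bound over $\chi^2$ tails. The curvature is handled by rescaling, truncation, a fourth-moment estimate and a uniform deviation bound, for which the source refers to Raskutti et al. Curvature can also be derived from the chaos bounds of Krahmer et al. (2014), which rest on generic chaining.

In this paper, we obtain both estimates from the dual norm $\Xi$ of the product of the design matrix and the standardized noise matrix. There are two observations.

- When one of the two factors has at most as many columns as rows, $\Xi$ is stochastically dominated by a product of two independent norms. One concentration inequality then gives its tail.
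- Pairing each predictor with a Gaussian vector produces scalar measurements whose Rademacher complexity is bounded by a multiple of $\mathbb E\,\Xi$. The curvature bound therefore follows from the noise bound, with no truncation, net or chaining.

The second step uses the scalar argument of Plan and Vershynin (2014, Lemma 2.1). Writing a Euclidean norm as an average of scalar projections is also the idea behind the vector contraction inequality of Maurer (2016). The deterministic step is the standard one of Negahban et al. and Loh and Wainwright, arranged to cover the five non-convex penalties together. Section 3 gives the precise assumptions and compares our statement with the printed one.

**Notations.** We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The dual of a norm $R$ is $R^*(B)=\sup_{R(A)\le1}\langle A,B\rangle$. A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables.

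## 2 PROBLEM FORMULATION

### 2.1 Tensor Regression Model

We observe $\mathcal Y^{(i)}=\langle\mathcal A^*,\mathcal X^{(i)}\rangle+\mathcal E^{(i)}$ for $i=1,\dots,n$. The coefficient $\mathcal A^*\in\mathbb R^{d_1\times\cdots\times d_M}$ is contracted with the predictor along its first $N$ modes. Put $D_1=d_1\cdots d_N$ and $D_2=d_{N+1}\cdots d_M$. We identify coefficient tensors with $D_1\times D_2$ matrices and stack the vectorized samples as rows. The model becomes
$$Y=XA^*+\eta G,\qquad X\in\mathbb R^{n\times D_1},\quad G\in\mathbb R^{n\times D_2},$$
where $\eta>0$ is the noise level.

### 2.2 Regularized Estimators

Let $\hat A$ be any global minimizer of $L+R_\lambda$, where
$$L(A)=\frac1{2n}\|Y-XA\|_{\rm F}^2,\qquad R_\lambda(A)=\lambda R(A)+Q_\lambda(A),$$
and $R$ is a norm. In the *convex case*, $Q_\lambda=0$ and $R$ is general.

In the *non-convex case*, the entries of the tensor are partitioned into matrix blocks. Let $s(A)$ list the singular values block by block, in decreasing order within each block. For a univariate penalty $p_\lambda(t)=\lambda|t|+q_\lambda(t)$, set
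$$R(A)=\sum_j s_j(A),\qquad Q_\lambda(A)=\sum_j q_\lambda(s_j(A)).$$
This covers the five penalties of the source, as follows.

#### 2.2.1 Sparsity Penalties

Take the blocks to be single entries, fibers, or slices written as column vectors. Each block has one singular value, its Euclidean norm. This gives the element-wise, fiber-wise and slice-wise sparsity penalties.

#### 2.2.2 Low-rankness Penalties

Take a mode-$k$ unfolding as the only block, or take the slices as matrix blocks. This gives the mode-wise and slice-wise low-rankness penalties.

## 3 MAIN THEORY

### 3.1 Technical Assumptions

**Assumption 1 (Strong convexity).** *There is $\rho^->0$ such that $\|XB\|_{\rm F}^2\ge n\rho^-\|B\|_{\rm F}^2$ for all $B$.*

This is Assumption 1 of the source, written out for the quadratic loss. The source calls it restricted but imposes it for every $B$, so it implies $n\ge D_1$. It is a condition on the realized design.

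**Assumption 2 (Penalty).** *The norm satisfies $\|A\|_{\rm F}\le R(A)$ for all $A$, and there is a subspace $\mathcal M\ne\{0\}$ such that*
$$R(A^*+B)=R(A^*)+R(B)\qquad\text{for all }B\in\mathcal M^\perp .$$
*In the non-convex case, $q_\lambda$ is differentiable, $q_\lambda'(0)=0$, $|q_\lambda'|\le\lambda$, and $q_\lambda(t)+\zeta^-t^2/2$ is convex for some $\zeta^-\ge0$. In the convex case we put $\zeta^-=0$.*

The displayed identity is the usual decomposability. For the five penalties, it holds when $\mathcal M^\perp$ consists of the tensors whose blocks have row and column spaces orthogonal to those of the corresponding blocks of $A^*$. The conditions on $q_\lambda$ follow from Assumption 3 of the source, and SCAD and MCP satisfy them.

**Assumption 3 (Design and noise).** *The matrix $X$ is centered Gaussian, and the covariance $\Sigma$ of its $nD_1$ entries satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for some $\kappa\ge1$. The matrix $G$ is standard and independent of $X$.*

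### 3.2 Statistical Error Analysis

Let $T$ be a standard $D_1\times D_2$ matrix. The Gaussian width of $\Omega=\{A:R(A)\le1\}$ and the compatibility constant of $\mathcal M$ are
$$w=\mathbb E\,R^*(T),\qquad \Psi=\sup_{U\in\mathcal M\setminus\{0\}}\frac{R(U)}{\|U\|_{\rm F}}\ \ge 1 .$$

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold, that $\lambda\ge8\eta\sqrt{\kappa/n}\,w$, and that $n\ge\min\{D_1,D_2\}$. The last condition is automatic under Assumption 1.*

*(i) Let $\gamma=4n/(4n+w^2)$. With probability at least $1-\exp(-\gamma w^2)$, whenever Assumption 1 holds with $\rho^->\zeta^-$,*
$$\|\hat A-A^*\|_{\rm F}\le\frac{6\,\lambda\Psi}{\rho^--\zeta^-}.$$

*(ii) Suppose also that $n\ge(300\,\kappa\Psi w)^2$. With probability at least $1-\exp(-w^2/2)$, whenever Assumption 1 holds with $\rho^->\zeta^-$,*
$$\|\hat A-A^*\|_{\rm F}\le\frac{24\,\lambda\kappa\Psi}{1-\zeta^-/\rho^-}.$$
*In the convex case, the bound $24\,\lambda\kappa\Psi$ holds with this probability without Assumption 1.*

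Since $\kappa\ge1$, part (i) is the source's conclusion $\|\hat A-A^*\|_{\rm F}\lesssim\lambda\kappa\Psi$, with the same threshold for $\lambda$. Its smoothness assumption is not needed. Part (ii) replaces the curvature by $1/\kappa$, as the source's proof sets out to do. That proof assumes in its Lemma 24 that $\lambda\Psi$ is small, and our sample-size condition already follows from $\lambda\Psi\le\eta/(40\sqrt\kappa)$.

Four points in the comparison need to be made explicit.

1. **The norm.** The source prints $R_\lambda$ in the condition $\|A\|_{\rm F}\le R_\lambda(A)$ and in the definitions of $\Omega$ and $\Psi$. Its non-convex penalties are bounded, so this condition cannot hold for all $A$, and the literal statement is vacuous. Its proof treats the regularizer as a norm multiplied by $\lambda$. We therefore use $R$ in these three places. We also state the decomposability and the independence of the noise that its proof uses.
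2. **The concavity.** The condition $\rho^->\zeta^-$ is automatic in the convex case. It appears in all five corollaries of the source but not in its Theorem 5. Some bound on $\zeta^-/\rho^-$ is necessary (Example 1(a)).
3. **The constants.** We have $\gamma\ge4/5$ when $n\ge w^2$. No absolute $\gamma$ works for all $n$ (Example 1(b)). The constant in part (i) cannot be independent of $\rho^-$ (Example 2).
4. **The dimensions.** If Assumption 1 is weakened to the usual cone and $n\ge\min\{D_1,D_2\}$ is dropped, the bound is false for general decomposable norms (Example 3).

The proof is in Appendix B. The examples are in Appendix C and play no part in it.

## 4 CONCLUSIONS AND FUTURE DIRECTIONS

Under the assumptions of Theorem 1, the error bound follows from one Gaussian comparison lemma and the basic inequality. The same lemma supplies the curvature needed for the sharper constant. We have not treated the source's oracle-rate corollaries or its algorithm. It would be useful to characterize the norms for which the bound survives when both $D_1$ and $D_2$ exceed $n$.

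# Supplementary Materials

## A Background

We use the following classical facts. Fact 4 is needed only for part (ii), and Fact 5 only for non-convex penalties.

**Fact 1** (Anderson, 1955). If $U,V$ are centered Gaussian vectors with $\operatorname{cov}U\preceq\operatorname{cov}V$, then $\mathbb P(\|U\|>t)\le\mathbb P(\|V\|>t)$ for every seminorm and every $t\ge0$.

**Fact 2** (Boucheron et al., 2013, Theorem 5.6). If $g$ is standard and $f$ is $\ell$-Lipschitz, then $\mathbb P(f(g)\ge\mathbb Ef(g)+t)\le e^{-t^2/(2\ell^2)}$ for $t>0$.

**Fact 3** (Davidson and Szarek, 2001). If $Z$ is a standard $n\times m$ matrix with $m\le n$, then $\mathbb E\|Z\|_{\rm sp}\le\sqrt n+\sqrt m$. Also, with probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt m+t$ of $\sqrt n$.

**Fact 4** (symmetrization and contraction; Boucheron et al., 2013, Chapter 11). Let $\xi_1,\dots,\xi_n$ be independent continuous real processes on a compact set $K$, with $\mathbb E\sup_K|\xi_i|<\infty$. Let $\varepsilon_i$ be independent uniform signs, independent of the processes. Then
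$$\mathbb E\sup_{A\in K}\sum_i\big(\mathbb E|\xi_i(A)|-|\xi_i(A)|\big)\le2\,\mathbb E\sup_{A\in K}\sum_i\varepsilon_i\xi_i(A).$$

**Fact 5** (Mirsky, 1960). The vector of ordered singular values of a matrix is 1-Lipschitz from the Frobenius norm to the Euclidean norm. Summing over blocks gives $\|s(A)-s(B)\|_2\le\|A-B\|_{\rm F}$.

## B Proof of Theorem 1

Throughout this section, Assumptions 2 and 3 hold and $n\ge\min\{D_1,D_2\}$. Define
$$\Xi=R^*(X^\top G).$$

### B.1 Proof of Part (i)

**Lemma 1.** *We have $\mathbb E\,\Xi\le2\sqrt{\kappa n}\,w$ and $\mathbb P\big(\Xi>6\sqrt{\kappa n}\,w\big)\le e^{-\gamma w^2}$.*

*Proof.* Let $X_0$ be a standard $n\times D_1$ matrix independent of $G$. Given $G$, the map $X\mapsto R^*(X^\top G)$ is a seminorm. By Fact 1, $\Xi$ is stochastically dominated by $\sqrt\kappa\,R^*(X_0^\top G)$.

Let $Z$ be one of $X_0,G$ that has at most $n$ columns. Given $Z$, the product $X_0^\top G$ is centered Gaussian. Its inner product with $A$ has variance $\|X_0A\|_{\rm F}^2$ or $\|GA^\top\|_{\rm F}^2$, and in either case this is at most $\|Z\|_{\rm sp}^2\|A\|_{\rm F}^2$. By Fact 1 again,
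$$\Xi\ \text{ is stochastically dominated by }\ \sqrt\kappa\,\|Z\|_{\rm sp}\,R^*(T),\tag{1}$$
where $T$ is standard and independent of $Z$. Fact 3 now gives the bound on the mean.

For the tail, put
$$F=\frac{\|Z\|_{\rm sp}}{2\sqrt n}+\frac{R^*(T)}{w}.$$
Then $\mathbb EF\le2$. Assumption 2 gives $R^*\le\|\cdot\|_{\rm F}$, so $F$ is $\ell$-Lipschitz in $(Z,T)$ with $\ell^2=1/(4n)+1/w^2=1/(\gamma w^2)$. If the variable on the right of (1) exceeds $6\sqrt{\kappa n}\,w$, the two terms of $F$ have product greater than $3$. Hence $F>2\sqrt3>2+\sqrt2$. By Fact 2, this has probability at most $e^{-1/\ell^2}$. ∎

**Lemma 2.** *For every $\Delta$,*
$$R_\lambda(A^*)-R_\lambda(A^*+\Delta)\le3\lambda\Psi\|\Delta\|_{\rm F}-\lambda R(\Delta)+\frac{\zeta^-}2\|\Delta\|_{\rm F}^2 .$$

*Proof.* Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_1\in\mathcal M$ and $\Delta_2\in\mathcal M^\perp$. Decomposability and the triangle inequality give
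$$R(A^*)-R(A^*+\Delta)\le R(\Delta_1)-R(\Delta_2)\le2R(\Delta_1)-R(\Delta)\le2\Psi\|\Delta\|_{\rm F}-R(\Delta).\tag{2}$$
This settles the convex case.

In the non-convex case, let $r$ be the number of nonzero entries of $s(A^*)$. Apply (2) to the perturbation that lowers each of these singular values by a small $t>0$. The result is $tr\le2\Psi t\sqrt r-tr$, so $\sqrt r\le\Psi$. The vector with entries $q_\lambda'(s_j(A^*))$ therefore has Euclidean norm at most $\lambda\sqrt r\le\lambda\Psi$.

Convexity of $q_\lambda(t)+\zeta^-t^2/2$ gives
$$q_\lambda(a)-q_\lambda(b)\le q_\lambda'(a)(a-b)+\frac{\zeta^-}{2}(a-b)^2.$$
Take $a=s_j(A^*)$ and $b=s_j(A^*+\Delta)$, and sum over $j$. By Cauchy–Schwarz and Fact 5,
$$Q_\lambda(A^*)-Q_\lambda(A^*+\Delta)\le\lambda\Psi\|\Delta\|_{\rm F}+\frac{\zeta^-}2\|\Delta\|_{\rm F}^2 .$$
Adding $\lambda$ times (2) finishes the proof. ∎

*Proof of Theorem 1(i).* Let $\Delta=\hat A-A^*$, and work on the event $\Xi\le6\sqrt{\kappa n}\,w$ of Lemma 1. On this event, $\eta\,\Xi/n\le3\lambda/4$, so
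$$L(\hat A)-L(A^*)=\frac{\|X\Delta\|_{\rm F}^2}{2n}-\frac\eta n\langle X^\top G,\Delta\rangle\ge\frac{\|X\Delta\|_{\rm F}^2}{2n}-\frac{3\lambda}4R(\Delta).$$
By optimality of $\hat A$, the left side is at most $R_\lambda(A^*)-R_\lambda(\hat A)$. Lemma 2 then gives
$$\frac{\|X\Delta\|_{\rm F}^2}{2n}-\frac{\zeta^-}2\|\Delta\|_{\rm F}^2+\frac\lambda4R(\Delta)\le3\lambda\Psi\|\Delta\|_{\rm F}.\tag{3}$$
Under Assumption 1, the left side of (3) is at least $\frac12(\rho^--\zeta^-)\|\Delta\|_{\rm F}^2$. ∎

### B.2 Proof of Part (ii)

Let $K=\{A:\|A\|_{\rm F}=1,\ R(A)\le12\Psi\}$ and $m(X)=\min_{A\in K}\|XA\|_{\rm F}$.

**Lemma 3.** *If $n\ge(300\,\kappa\Psi w)^2$, then $\mathbb P\big(m(X)<\tfrac12\sqrt{n/\kappa}\big)\le e^{-300w^2}$.*

*Proof.* Let $x_i$ and $g_i$ be the rows of $X$ and $G$, written as columns, and set $\xi_i(A)=x_i^\top Ag_i$. Since $\Sigma\succeq I/\kappa$, we may write $X=X_1+X_0/\sqrt\kappa$, where $X_0$ is standard and $X_0,X_1,G$ are independent. Given $X_1$, the processes $\xi_i$ are independent.

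Given $X_1$ and $g_i$, the variable $\xi_i(A)$ is Gaussian with standard deviation $\|Ag_i\|_2/\sqrt\kappa$. Hence, for $A\in K$,
$$\mathbb E\big[|\xi_i(A)|\,\big|\,X_1\big]\ge\sqrt{\frac2{\pi\kappa}}\ \mathbb E\|Ag_i\|_2\ge\frac2{\pi\sqrt\kappa}.$$
The last step uses $(\sum_j\sigma_j^2h_j^2)^{1/2}\ge\sum_j\sigma_j^2|h_j|$, where $h$ is standard and the singular values $\sigma_j$ of $A$ satisfy $\sum_j\sigma_j^2=1$.

Now apply Fact 4 given $X_1$. Changing the signs of the $g_i$ does not change the law of $(X,G)$, and $\sum_i\xi_i(A)=\langle X^\top G,A\rangle\le12\Psi\,\Xi$ on $K$. Thus Lemma 1 yields
$$\mathbb E\min_{A\in K}\sum_i|\xi_i(A)|\ge\frac{2n}{\pi\sqrt\kappa}-24\Psi\,\mathbb E\,\Xi\ge\Big(\frac2\pi-\frac{48}{300}\Big)\frac n{\sqrt\kappa}.\tag{4}$$
On the other hand, for fixed $X$ and $A$,
$$\mathbb E_G\sum_i|\xi_i(A)|=\sqrt{2/\pi}\,\sum_i\|A^\top x_i\|_2\le\sqrt{2n/\pi}\ \|XA\|_{\rm F}.$$
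So the left side of (4) is at most $\sqrt{2n/\pi}\ \mathbb E\,m(X)$, and therefore $\mathbb E\,m(X)\ge0.59\sqrt{n/\kappa}$.

The function $m$ is 1-Lipschitz in $X$, hence $\sqrt\kappa$-Lipschitz in the standard vector that generates $X$. Apply Fact 2 to $-m$ with $t=0.09\sqrt{n/\kappa}$. The probability in question is at most $e^{-n/(300\kappa^2)}\le e^{-300w^2}$. ∎

*Proof of Theorem 1(ii).* Let $\theta=0$ in the convex case, and $\theta=\zeta^-/\rho^-<1$ otherwise. In both cases $\zeta^-\|\Delta\|_{\rm F}^2\le\theta\|X\Delta\|_{\rm F}^2/n$, and the convex case does not need Assumption 1 for this. On the event of Lemma 1, inequality (3) gives
$$\frac{1-\theta}{2n}\|X\Delta\|_{\rm F}^2+\frac\lambda4R(\Delta)\le3\lambda\Psi\|\Delta\|_{\rm F}.$$
If $\Delta\ne0$, the second term shows that $\Delta/\|\Delta\|_{\rm F}\in K$. When $m(X)\ge\frac12\sqrt{n/\kappa}$, the first term is then at least $(1-\theta)\|\Delta\|_{\rm F}^2/(8\kappa)$. This gives the stated bound.

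It remains to add the two failure probabilities. Let $b=\max_{A\in\Omega}\|A\|_{\rm F}\le1$. Replacing $R$ by $bR$ in Lemmas 1 and 3 preserves their hypotheses and their events, and it does not decrease $w$. We may therefore assume that $\Omega$ contains a matrix of Frobenius norm one, so that $w^2\ge2/\pi$. Since also $\gamma\ge0.99$, the total is at most
$$e^{-0.99w^2}+e^{-300w^2}\le e^{-w^2/2}.\qquad∎$$

## C Examples for the Hypotheses

In all examples, $\Sigma=I$ and $\kappa=\eta=\Psi=1$.

**Example 1.** Take $D_1=1$, $D_2=d\to\infty$, $R=\|\cdot\|_1$, $A^*=0$ and $\lambda=8w/\sqrt n$. Let $\mathcal M$ be a coordinate axis. Assumption 1 holds with $\rho^-=\rho:=\|X\|_{\rm F}^2/n$. Up to a constant, the objective is
$$\sum_j\Big[\frac\rho2(a_j-z_j)^2+p_\lambda(a_j)\Big],\qquad z_j=\frac{h_j}{\sqrt{n\rho}},$$
where $h$ is standard and independent of $X$. Since $w\le\sqrt{2\log(2d)}$, the set $J=\{j:|h_j|>0.9w\}$ satisfies $|J|\to\infty$ in probability.

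(a) Use MCP with $\zeta^-=100$, and let $n=d$, so that $\rho\to1$. For $\rho<100$ the minimizer is a hard threshold, with $\hat a_j=z_j$ whenever $|h_j|>0.8w$. Each $j\in J$ has $|\hat a_j|\ge0.9\lambda/(8\sqrt\rho)$. Thus $\|\hat A\|_{\rm F}/\lambda\to\infty$ in probability, although $\zeta^-$ is fixed and $\rho^-\to1$.

(b) Use $p_\lambda(t)=\lambda|t|$ and keep $n$ fixed. The event $100\le\rho\le101$ has a positive probability that does not depend on $d$. On it, each $j\in J$ has
$$|\hat a_j|=\frac{(\sqrt\rho\,|h_j|-8w)_+}{\rho\sqrt n}\ge\frac{\lambda}{808}.$$
Any bound $C\lambda$ therefore fails with probability bounded away from zero, while $e^{-\gamma w^2}\to0$ for each fixed $\gamma>0$.

**Example 2.** Take $D_1=n$, $D_2=1$, $R=\|\cdot\|_2$, $Q_\lambda=0$, $\mathcal M=\mathbb R^n$ and $A^*=te_1$. Let $\lambda=8w/\sqrt n$, which is of order one. Assumption 1 holds almost surely for some $\rho^->0$. For large $t$, the optimality condition reads
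$$X^\top X\Delta=X^\top G-n\lambda\,\hat A/\|\hat A\|_2.$$
As $t\to\infty$, the error $\Delta$ stays bounded, so its first coordinate tends to $\sqrt v\,h-n\lambda v$. Here $h$ is standard, $v=[(X^\top X)^{-1}]_{11}$, and $1/v\sim\chi_1^2$. If $t=t_n$ grows fast enough, then $\|\Delta\|_2/\lambda\to\infty$ in probability as $n\to\infty$.

**Example 3.** Take $D_1=D_2=d=n^2$ with $n\to\infty$, and let $A^*=0$ and $Q_\lambda=0$. With $E_{11}=e_1e_1^\top$, set
$$R(A)=|A_{11}|+\sqrt d\,\|A-A_{11}E_{11}\|_*,\qquad\mathcal M=\operatorname{span}(E_{11}).$$
Assumption 2 holds. Since $R^*(T)\le\max\{|T_{11}|,\|T\|_{\rm sp}/\sqrt d\}$, we have $\sqrt{2/\pi}\le w\le3$. Hence $\lambda=24/\sqrt n$ is admissible, and $\lambda\Psi\to0$.

The following statements hold with probability tending to one. By Fact 3, all $n$ singular values of $X$ and of $G$ are $(1+o(1))\sqrt d$. For $A\in K$ we have $\|A-A_{11}E_{11}\|_{\rm F}\le12/\sqrt d$. Therefore $\|XA\|_{\rm F}=(1+o(1))\sqrt n$ uniformly on $K$, and the loss is strongly convex and smooth on the cone generated by $K$.

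The interpolant $A_0=X^+G$, where $X^+$ is the pseudoinverse, has rank $n$ and spectral norm $1+o(1)$. So $R(A_0)=O(n^2)$, and comparing objective values gives
$$\|G-X\hat A\|_{\rm F}^2\le2n\lambda R(A_0)=O(n^{5/2}),\qquad\text{while}\quad\|G\|_{\rm F}^2=(1+o(1))\,n^3 .$$
It follows that
$$\|\hat A-A^*\|_{\rm F}\ge\frac{\|X\hat A\|_{\rm F}}{\|X\|_{\rm sp}}\ge(1-o(1))\sqrt n .$$
Thus curvature on the cone does not suffice when both dimensions exceed the sample size.
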